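# Instance-optimal universal learning machines for quantum state discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum system is drawn from an ensemble of template states and must be labelled by a machine trained on labelled copies of the templates. Without a shared reference frame, the most that the machine can know in advance is the whole ensemble up to one unknown unitary. We determine how much this knowledge is worth. We construct a machine that knows nothing about the templates and that, with $N$ training systems, succeeds as often as the best fully informed machine with $n$ training systems, up to $12\sqrt{n/N}$. This holds for each individual ensemble, with no dependence on the dimension, the ranks or the number of templates. The proof places the learning curve of every ensemble between two values of a single-copy semidefinite program. The rate $\sqrt{n/N}$ is optimal already for three templates. For two templates the gap stays bounded away from zero as long as $N/n$ is bounded. This effect is due to noncommutativity: for two commuting templates, $(1+o(1))n$ training systems close the gap.

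## I. Introduction

A learning algorithm draws on two resources, the examples it is shown and what it knows beforehand about their source. A basic problem of learning theory is to find the exchange rate between them. For quantum data the simplest setting is state discrimination. If the candidate states are given classically, the best measurement is described by the theory of Helstrom, Holevo, and Yuen, Kennedy and Lax [2], [3]. In the learning version the candidates are supplied as labelled copies, and a machine measures these jointly with the system to be classified.

Optimal machines are known for uniformly random pure states [4] and for mixed qubits [5]. For qubits, machines with only a classical memory are also well understood [6]. These results assume a symmetric prior, or let the training set grow at fixed dimension; see [7] for a review. General upper bounds, obtained from tomography, from density matrix exponentiation or from the complexity of a class of measurements, are surveyed in [8]. It is also known that coherent processing can remove the dimension dependence of other inference tasks [9].

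Our starting point is the work of Fanizza, Mari and Giovannetti [1], who gave the machine partial classical information in addition to the copies. Their scenarios are: i) qubits of known purities, ii) arbitrary qubit states, and iii) pure states of known overlap. In the last one the pair is known completely, except that sender and receiver have no common reference frame [10]. They noticed that the optimal machine for ii) is also optimal for iii). Thus, for pure qubits, a machine that knows nothing is as good as one that knows everything but the frame.

We ask what remains of this fact for arbitrary ensembles. In fixed dimension all reasonable machines approach the Helstrom limit, so the real question concerns guarantees that are uniform in the dimension. Its classical counterpart was posed by Acharya et al. [11], [12]. They showed that one binary classifier approaches, uniformly over all alphabets and with the same sample size, the best classifier that knows the distributions up to a relabelling of the symbols [12]. A similar theorem holds for learning distributions [13]. We are not aware of an earlier guarantee of this kind for the discrimination of mixed quantum states.

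We show that the classical theorem is false in quantum mechanics, and we prove the statement that replaces it. An uninformed machine can match every informed one to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ times as many training systems, and in general this factor is necessary. The machine performs penalized empirical risk minimization. Such a procedure is usually unavailable for quantum data, because the training losses of different hypotheses cannot be evaluated on the same copies [8]. Here the minimization is carried out once and for all in the group algebra of the symmetric group, before anything is measured.

Section II defines the model and states the results. Section III derives them: Sec. III-A bounds what an informed machine can do, Sec. III-B constructs the universal machine, Sec. III-C shows that its overhead is necessary, and Sec. III-D treats two scenarios in which the overhead disappears. Section IV concludes. Four auxiliary statements are proved in the Appendix.

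## II. The model

An ensemble $\mathcal E=(\rho_1,\dots,\rho_L)$ consists of states on a finite-dimensional Hilbert space $\mathcal H$. The label $y$ occurs with a known probability $p_y>0$, and $\bar\rho=\sum_y p_y\rho_y$.

A training set of size $n$ contains $np_y$ copies of each $\rho_y$. We consider only sizes for which these numbers are integers. The training systems are numbered $a=1,\dots,n$ and have labels $y(a)$, so their state is $\Omega=\bigotimes_a\rho_{y(a)}$. The test system has number $0$.

A machine of size $n$ is a POVM $W=\{W_y\}$ on all $n+1$ systems. It induces a POVM $M$ on the test system, which determines the success probability:

$$
M_y=\operatorname{Tr}_{1\dots n}[(\mathbb 1\otimes\Omega)W_y],\qquad P(W;\mathcal E)=P(M;\mathcal E)=\sum_yp_y\operatorname{Tr}[\rho_yM_y].\tag{1}
$$

An agent who knows $\mathcal E$ up to a common unitary achieves

$$
P^{(n)}(\mathcal E)=\max_W\int dU\,P(W;U\mathcal EU^\dagger),\tag{2}
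$$

where $dU$ is the Haar measure. This is scenario iii) of [1] for a general ensemble.

Call a machine *frame-free* if the $W_y$ are positive elements of the group algebra $\mathbb C[S_{n+1}]$ that sum to $\mathbb 1$ and act by permuting the systems. Such a machine is defined in all dimensions at once. Its success probability depends only on traces of products of the templates.

The maximum in (2) is attained by a frame-free machine. Indeed, $W$ can be averaged over $U$, and by Schur–Weyl duality the invariant operators form a direct summand of the group algebra. In particular $P^{(n)}(\mathcal E)$ does not depend on the ambient space, and we may assume that $\bar\rho$ is invertible.

If a prior $\mu$ on ensembles is invariant under common unitaries, its optimal success probability is at most $\int d\mu\,P^{(n)}(\mathcal E)$. A machine that competes with (2) for every $\mathcal E$ therefore competes with the optimal machine of every such scenario, including the three of [1]. We define the regret

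$$
\mathcal R(n,N)=\min_W\sup_{\mathcal E}\big[P^{(n)}(\mathcal E)-P(W;\mathcal E)\big],\tag{3}
$$

where $W$ is frame-free of size $N$ and $\mathcal E$ ranges over all ensembles in all dimensions.

Our results rest on a single-copy quantity. For a POVM $M$ on $\mathcal H$ and a probability vector $m$, define the *cost*

$$
\mathsf c(M,m)=\sum_y\operatorname{Tr}\big[(M_y-m_y\mathbb 1)\,\bar\rho^{\,-1}(M_y-m_y\mathbb 1)\big].\tag{4}
$$

It measures how far $M$ is from guessing at random according to $m$, with a large weight on directions that the training set rarely occupies. The best success probability at a given cost is the value of a semidefinite program,

$$
F_{\mathcal E}(n)=\max\{P(M;\mathcal E):\ \mathsf c(M,m)\le n\text{ for some }m\}.\tag{5}
$$

**Theorem 1.** *(a) For every ensemble, $P^{(n)}(\mathcal E)\le F_{\mathcal E}(n)$.*

*(b) For every size $N$ and every real $n\ge1$ there is a frame-free machine $W$ of size $N$, depending only on $p$, $n$ and $N$, such that for every ensemble in every dimension*

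$$
P(W;\mathcal E)\ge F_{\mathcal E}(n)-12\sqrt{n/N}.\tag{6}
$$

*Consequently $\mathcal R(n,N)\le12\sqrt{n/N}$ for every $L$ and $p$.*

The theorem also determines the learning curve of every ensemble, to any fixed accuracy, up to a constant rescaling of the training size:

$$
F_{\mathcal E}(\varepsilon^2N)-12\varepsilon\ \le\ P^{(N)}(\mathcal E)\ \le\ F_{\mathcal E}(N)\qquad(\varepsilon\ge N^{-1/2}).\tag{7}
$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for equiprobable templates and $n\le N\le cn^2$,*

$$
\mathcal R(n,N)\ge c\sqrt{n/N}\quad(L=3),\qquad \mathcal R(n,N)\ge c\,n/N\quad(L=2).\tag{8}
$$

*The ensembles that witness these bounds lie in one space of dimension $O(\sqrt n)$. The bounds hold against all machines on that space, frame-free or not.*

**Theorem 3.** *Consider two equiprobable templates in a given dimension, and one of the following families of scenarios:*

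*(a) the two spectra are known, and the eigenbases are independent and Haar random;*

*(b) the templates commute and are known up to a common Haar-random unitary.*

*For $N>n$, one machine of size $N$ attains the optimal size-$n$ success probability of every scenario in the family up to*

$$
3\sqrt{N^\gamma/(N-n)},\tag{9}
$$

*where $\gamma=1/2$ in case (a) and $\gamma=2/3$ in case (b).*

## III. Derivation

We begin with three identities. Let $s_a$ be the transposition $(0\,a)$, and let $B^{(a)}$ denote the operator $B$ acting on system $a$. Every $A\in\mathbb C[S_{n+1}]$ has a unique expansion

$$
A=A_0+\sum_{a=1}^nA_as_a,\qquad A_0,A_a\in\mathbb C[S_n],\tag{10}
$$

where $S_n$ permutes the training systems. The map $\mathsf EA=A_0$ deletes the permutations that move $0$. It is the conditional expectation onto $\mathbb C[S_n]$, so it preserves positivity and commutes with left and right multiplication by $\mathbb C[S_n]$.

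Since $\operatorname{Tr}_0[s_aB^{(0)}]=B^{(a)}$, we have

$$
\operatorname{Tr}_0[AB^{(0)}]=A_0\operatorname{Tr}B+\sum_aA_aB^{(a)}.\tag{11}
$$

Since $s_as_b$ moves $0$ when $a\ne b$, we have

$$
v(A):=\sum_a\operatorname{Tr}[\Omega A_aA_a^\dagger]=\operatorname{Tr}\big[\Omega\,\mathsf E\big((A-A_0)(A-A_0)^\dagger\big)\big]\le\operatorname{Tr}[\Omega\,\mathsf E(AA^\dagger)].\tag{12}
$$

Finally, for arbitrary operators $C_a$ on the training systems, the Cauchy–Schwarz inequality gives

$$
\Big|\sum_a\operatorname{Tr}[\Omega A_aC_a]\Big|^2\le v(A)\sum_a\operatorname{Tr}[\Omega C_a^\dagger C_a].\tag{13}
$$

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

### A. The limits of an informed machine

*Proof of Theorem 1(a).* Let $W$ be frame-free of size $n$, with induced POVM $M$. The numbers $m_y=\operatorname{Tr}[\Omega\,\mathsf EW_y]$ form a probability vector. Put $\Delta_y=M_y-m_y\mathbb 1$. By (11),

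$$
\operatorname{Tr}[B\Delta_y]=\sum_a\operatorname{Tr}[\Omega\,W_{y,a}B^{(a)}]
$$

for every operator $B$. Since $W_y^2\le W_y$, Eq. (12) gives $v(W_y)\le m_y$. Then (13) yields

$$
|\operatorname{Tr}[B\Delta_y]|^2\le n\,m_y\operatorname{Tr}[B\bar\rho B^\dagger].
$$

Choosing $B=\Delta_y\bar\rho^{\,-1}$ we obtain $\operatorname{Tr}[\Delta_y\bar\rho^{\,-1}\Delta_y]\le nm_y$. Summing over $y$ gives $\mathsf c(M,m)\le n$. ∎

A POVM of small cost gains little from the small eigenvalues of $\bar\rho$. Let $\Pi_s$ project onto the eigenvectors of $\bar\rho$ with eigenvalue larger than $s$. Its rank is at most $1/s$.

**Lemma 1.** *The POVM $M'_y=\Pi_sM_y\Pi_s+m_y(\mathbb 1-\Pi_s)$ satisfies*

$$
\mathsf c(M',m)\le\mathsf c(M,m),\qquad P(M';\mathcal E)\ge P(M;\mathcal E)-2s\sqrt{\mathsf c(M,m)}.\tag{14}
$$

*Proof.* Write $\Pi=\Pi_s$, $\Pi^\perp=\mathbb 1-\Pi$, $\sigma_y=p_y\rho_y$ and $\Delta_y=M_y-m_y\mathbb 1$. Then $M'_y-m_y\mathbb 1=\Pi\Delta_y\Pi$. The first claim follows because $\Pi$ commutes with $\bar\rho$.

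Next, $M_y-M'_y=\Pi^\perp\Delta_y+\Pi\Delta_y\Pi^\perp$, so

$$
|\operatorname{Tr}[\sigma_y(M_y-M_y')]|\le2\,\|\sigma_y\Pi^\perp\bar\rho^{1/2}\|_2\,\|\bar\rho^{-1/2}\Delta_y\|_2 .
$$

Because $\sigma_y\le\bar\rho$,

$$
\|\sigma_y\Pi^\perp\bar\rho^{1/2}\|_2^2\le s\operatorname{Tr}[\sigma_y^2\Pi^\perp]\le s\,p_y\|\Pi^\perp\sigma_y\Pi^\perp\|\le s^2p_y .
$$

Sum over $y$ and apply the Cauchy–Schwarz inequality. ∎

### B. The universal machine

We now prove Theorem 1(b). In this subsection the training set has size $N$. We assume $N\ge144$, since otherwise (6) is trivial.

#### 1) Construction

Set

$$
q=\lceil\sqrt N\rceil,\qquad D=6q,\qquad\kappa=5\sqrt{N/n}.
$$

Let $z$ be the central projector of $\mathbb C[S_N]$ onto the Young diagrams with at most $5q$ rows, and let $\mathcal C=z\,\mathbb C[S_{N+1}]\,z$.

The Jucys–Murphy element $J=\sum_as_a$ commutes with $\mathbb C[S_N]$. On a given diagram of $S_N$, its eigenvalues are the contents (column minus row) of the boxes that can be added to it [14]. Hence $z(D+J)\ge qz$. We define

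$$
H_y=\frac1N\sum_{a:\,y(a)=y}s_a,\qquad G=z(D+J)^{-1},\tag{15}
$$

where the inverse is taken in $\mathcal C$. Thus $0\le G\le z/q$.

Let $\operatorname{tr}$ denote the trace on $(\mathbb C^D)^{\otimes(N+1)}$, and $\operatorname{tr}_0$ the partial trace over system $0$. The algebra $\mathcal C$ acts faithfully on this space, because it involves only diagrams with at most $5q+1\le D$ rows. The auxiliary dimension $D$ is unrelated to the dimension of the templates.

By (11), $\operatorname{tr}_0A=DA_0+\sum_aA_a=\mathsf E[A(D+J)]$. Taking adjoints gives also $\operatorname{tr}_0A=\mathsf E[(D+J)A]$. Therefore

$$
\operatorname{tr}_0[AG]=\operatorname{tr}_0[GA]=\mathsf EA\qquad(A\in\mathcal C).\tag{16}
$$

The machine is a maximizer of

$$
\sum_y\operatorname{tr}[W_yH_y]-\frac\kappa2\sum_y\operatorname{tr}[K_y^2G],\qquad K_y:=W_y-\mathsf EW_y,\tag{17}
$$

over the compact set of positive $W_y\in\mathcal C$ with $\sum_yW_y=z$. We complete it to a POVM by assigning $\mathbb 1-z$ to any label. This can only add to the success probability, so we ignore that term below.

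To interpret (17), note that averaging over the training systems turns $H_y$ into $p_y\rho_y$ and $J$ into $N\bar\rho$. The first sum is thus an empirical success probability, and the second is an empirical version of the cost (4).

#### 2) Reduction to dimension $D$

Fix an ensemble and a pair $(M,m)$ attaining $F_{\mathcal E}(n)$. Apply Lemma 1 with $s=N^{-1/2}$. It gives a projector $\Pi$ of rank at most $q$ and a POVM $M'_y=m_y\mathbb 1+\Delta'_y$ with $\Delta'_y=\Pi\Delta'_y\Pi$. This formula defines a POVM on any space containing the range of $\Pi$. We enlarge $\mathcal H$, if necessary, so that $\dim\mathcal H\ge D$.

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *The weight outside $z$ satisfies*

$$
\beta:=\operatorname{Tr}[\Omega(\mathbb 1-z)]\le e^{-6\sqrt N}.\tag{18}
$$

*Moreover, there are a $D$-dimensional subspace $\mathcal H_D\subseteq\mathcal H$ containing the range of $\Pi$, and a positive operator $\tilde\Omega=z\tilde\Omega z$ on $\mathcal H_D^{\otimes N}$, such that*

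$$
\operatorname{Tr}[\tilde\Omega\,O]=\operatorname{Tr}[z\Omega z\,O]\tag{19}
$$

*for every $O$ in the algebra generated by $S_N$ and by the operators $B^{(a)}$ with $B=\Pi B\Pi$.*

**Lemma 3.** *For every Hermitian $\Delta$ acting on the test system,*

$$
\operatorname{Tr}[(\mathbb 1\otimes\Omega)\,\Delta G\Delta]\le2\operatorname{Tr}[\Delta(D+N\bar\rho)^{-1}\Delta].\tag{20}
$$

Identify $\mathcal H_D$ with $\mathbb C^D$ and define the positive functional

$$
\langle A\rangle=\operatorname{tr}[(\mathbb 1\otimes\tilde\Omega)A].
$$

It is not a trace, but operators acting on system $0$ alone can be moved cyclically inside it. By (16), (19) and (12),

$$
\sum_y\langle K_y^2G\rangle=\sum_y\operatorname{Tr}[\Omega\,\mathsf E(K_y^2)]=\sum_yv(W_y)=:v.\tag{21}
$$

The quantity $v$ will control how much the machine overfits. The penalty in (17) will pay for it.

#### 3) Empirical and true success probability

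We have $\operatorname{tr}_0[s_as_t]=(a\,t)$ for $t\ne a$, and $\operatorname{tr}_0[s_a^2]=D$. Using (11) and (19), and the fact that all coefficients of $W_y$ lie in $z\,\mathbb C[S_N]$, we get

$$
\langle W_yH_y\rangle-p_y\operatorname{Tr}[(\rho_y\otimes\Omega)W_y]=\sum_a\operatorname{Tr}[\Omega\,W_{y,a}C_{y,a}],\qquad C_{y,a}=\frac1N\sum_{t:\,y(t)=y}u_{at}.
$$

Here $u_{at}=(a\,t)-\rho_y^{(a)}$ for $t\ne a$, and $u_{aa}=D-\rho_y^{(a)}$.

For $t\ne a$, the operator $u_{at}$ vanishes when system $t$ is averaged in the state $\rho_y$, and no other term of $C_{y,a}$ acts on system $t$. All cross terms in $\operatorname{Tr}[\Omega C_{y,a}^\dagger C_{y,a}]$ therefore vanish. (Variance computations of this type for sums of transpositions are used in [15].) The diagonal terms obey $\operatorname{Tr}[\Omega u_{at}^2]=1-\operatorname{Tr}[\rho_{y(a)}\rho_y^2]\le1$ for $t\ne a$, and $\|u_{aa}\|\le D$. Hence

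$$
\sum_a\operatorname{Tr}[\Omega C_{y,a}^\dagger C_{y,a}]\le p_y(1+D^2/N)\le44\,p_y,
$$

where we used $q\le\frac{13}{12}\sqrt N$. By (13) and the Cauchy–Schwarz inequality in $y$,

$$
\Big|\sum_y\langle W_yH_y\rangle-\sum_yp_y\operatorname{Tr}[(\rho_y\otimes\Omega)W_y]\Big|\le\sqrt{44\,v}\le\frac\kappa2v+\frac{22}\kappa.\tag{22}
$$

#### 4) Optimality conditions

By (16), $\operatorname{tr}_0[K_yG+GK_y]=2\,\mathsf EK_y=0$. The derivative of $\operatorname{tr}[K_y^2G]$ along a Hermitian variation $X\in\mathcal C$ of $W_y$ is therefore

$$
\operatorname{tr}[(X-\mathsf EX)(K_yG+GK_y)]=\operatorname{tr}[X(K_yG+GK_y)].
$$

It follows that the maximizer of (17) also maximizes the linear functional $W'\mapsto\sum_y\operatorname{tr}[W'_y\Gamma_y]$, where

$$
\Gamma_y=zH_yz-\frac\kappa2(K_yG+GK_y).
$$

The Holevo–Yuen–Kennedy–Lax conditions [3], applied in each matrix block of $\mathcal C$, then state that $\Lambda=\sum_yW_y\Gamma_y$ is Hermitian and that $\Lambda\ge\Gamma_y$ for all $y$. These are operator inequalities. They can be tested with the functional $\langle\cdot\rangle$, even though the machine was chosen without knowing it.

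We first evaluate $\langle\Lambda\rangle$. Write $W_y=\mathsf EW_y+K_y$. In $\langle W_y(K_yG+GK_y)\rangle$ the term $\mathsf EW_y$ drops out, again because $\operatorname{tr}_0[K_yG+GK_y]=0$. With (21) this gives

$$
\langle\Lambda\rangle=\sum_y\langle W_yH_y\rangle-\frac\kappa2v-\frac\kappa2\sum_y\langle K_yGK_y\rangle.\tag{23}
$$

Next we compare with $M'$, regarded as a POVM on $\mathcal H_D$. Since $M'_y\otimes\tilde\Omega\ge0$,

$$
\langle\Lambda\rangle=\sum_y\langle M'_y\Lambda\rangle\ge\sum_y\langle M'_y\Gamma_y\rangle=\sum_y\langle M'_yH_y\rangle-\frac\kappa2\sum_y\langle\Delta'_y(K_yG+GK_y)\rangle .
$$

The scalar part $m_y\mathbb 1$ has dropped out of the last sum for the same reason as before. Moving $\Delta'_y$ cyclically and using $\langle(K_y-\Delta'_y)G(K_y-\Delta'_y)\rangle\ge0$, we find

$$
\langle\Delta'_y(K_yG+GK_y)\rangle=\langle K_yG\Delta'_y\rangle+\langle\Delta'_yGK_y\rangle\le\langle K_yGK_y\rangle+\langle\Delta'_yG\Delta'_y\rangle .
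$$

When this is combined with (23), the terms $\langle K_yGK_y\rangle$ cancel:

$$
\sum_y\langle W_yH_y\rangle-\frac\kappa2v\ \ge\ \sum_y\langle M'_yH_y\rangle-\frac\kappa2\sum_y\langle\Delta'_yG\Delta'_y\rangle.\tag{24}
$$

#### 5) End of the proof

By (11), the operators $\operatorname{tr}_0[M'_yH_y]$ and $\operatorname{tr}_0[\Delta'_yG\Delta'_y]$ belong to the algebra of Lemma 2. They are given by the same expressions in $\mathcal H_D$ and in $\mathcal H$. Both terms on the right of (24) can therefore be evaluated in the physical space.

The first term equals $\operatorname{Tr}[z\Omega z\,O]$, where $O=\frac1N\sum_a(M'_{y(a)})^{(a)}$. We have $0\le O\le\mathbb 1$ and $\operatorname{Tr}[\Omega O]=P(M';\mathcal E)$. Using $\|\Omega-z\Omega z\|_1\le2\sqrt\beta$ and Lemma 1,

$$
\sum_y\langle M'_yH_y\rangle\ge F_{\mathcal E}(n)-2\sqrt{n/N}-2\sqrt\beta .
$$

For the second term we use $G=zGz$, Lemma 3 and Lemma 1:

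$$
\sum_y\langle\Delta'_yG\Delta'_y\rangle\le\frac2N\,\mathsf c(M',m)\le\frac{2n}N .
$$

Now combine (22) and (24). The terms in $v$ cancel, and we obtain

$$
P(W;\mathcal E)\ge F_{\mathcal E}(n)-2\sqrt{\frac nN}-2e^{-3\sqrt N}-\frac{\kappa n}N-\frac{22}\kappa\ \ge\ F_{\mathcal E}(n)-12\sqrt{\frac nN}.
$$

This proves Theorem 1. ∎

#### 6) A spectral threshold

Theorem 1 identifies the part of an ensemble that can be learned. For $0<s\le1$, let $\Psi(s)$ be the best success probability of a POVM of the form $\Pi_sM_y\Pi_s+m_y(\mathbb 1-\Pi_s)$. Such a POVM has cost at most $2/s^2$, because $\sum_y(M_y-m_y\mathbb 1)^2\le2$ and $\Pi_s$ has rank at most $1/s$. Theorem 1 and Lemma 1 give

$$
\Psi(s)-\frac{17}{s\sqrt N}\ \le\ P^{(N)}(\mathcal E)\ \le\ \Psi(s)+2s\sqrt N,\tag{25}
$$

and the lower bound is achieved without knowing $\mathcal E$. Eigenspaces of $\bar\rho$ with eigenvalues well above $N^{-1/2}$ can be exploited as if they were known. Those with eigenvalues well below $N^{-1/2}$ can only be treated as a single block, whatever the machine has been told.

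### C. Incompatibility between optimal machines

We now prove Theorem 2. The templates will carry a strong signal that fixes the reference frame, and a weak signal that decides the label. An informed machine needs to learn only the frame. An uninformed one must also learn the weak signal. The letter $C$ denotes absolute constants.

#### 1) The ensembles

Let $r=2k$, $d=3r$ and $\mathcal H_0=\mathbb C^3\otimes\mathbb C^r$, with identity $I_0$. Put $R=\operatorname{diag}(1,0,-1)\otimes\mathbb 1$. The following statement is derived from quantum expanders in Appendix C.

**Lemma 4.** *There is a traceless Hermitian $Q$ on $\mathcal H_0$, with $\|Q\|\le1$, such that for all operators $V,B$ on $\mathcal H_0$*

$$
\|[V,B]\|_2\le C\|B\|\,\big(\|[V,R]\|_2+\|[V,Q]\|_2\big).\tag{26}
$$

For a sign matrix $\xi\in\{\pm1\}^{k\times k}$, define on the middle block $\ker R\cong\mathbb C^r$ the operator

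$$
\hat A_\xi=\frac1{\sqrt k}\begin{pmatrix}0&\xi\\ \xi^T&0\end{pmatrix}.
$$

Let $A=A_\xi$ be obtained by clipping the eigenvalues of $\hat A_\xi$ to $[-1,1]$. Its spectrum is symmetric, so it is traceless.

Set $\delta=r/(40\sqrt N)$. Our choices of $r$ will make $\delta$ smaller than any prescribed absolute constant. The templates of $\mathcal E_\xi$ are

$$
\rho_{1,2}=\frac{I_0+Q/4\pm Z}d,\qquad Z=\begin{cases}R/4+\delta A,&L=2,\\ \delta A,&L=3.\end{cases}\tag{27}
$$

For $L=3$ we add a unit vector $|f\rangle$ orthogonal to $\mathcal H_0$ and the template

$$
\rho_3=\frac34|f\rangle\langle f|+\frac{I_0+R}{4d}.
$$

For $\delta\le1/4$ we have $\|Z\|\le1/4$, so $\rho_{1,2}\ge I_0/(2d)$.

Let $\Sigma=R+\operatorname{sgn}A$, with $\operatorname{sgn}0=1$ on the middle block. This is a Hermitian unitary on $\mathcal H_0$ that commutes with $Z$ and satisfies $Z\Sigma=|Z|$. Define the POVM $M^*$ by $M^*_{1,2}=(I_0\pm\Sigma)/2$ and, for $L=3$, $M^*_3=|f\rangle\langle f|$. Let $P^*_\xi$ be its success probability. Direct substitution gives, for every POVM $M$,

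$$
L\,[P^*_\xi-P(M;\mathcal E_\xi)]=\frac{\|Z\|_1-\operatorname{Tr}[Z(M_1-M_2)]}d+e(M).\tag{28}
$$

Here $e(M)=0$ for $L=2$, while for $L=3$

$$
e(M)=\tfrac34\big(1-\langle f|M_3|f\rangle\big)+\tfrac1{4d}\operatorname{Tr}[(3I_0+Q-R)M_3]\ \ge0 .
$$

#### 2) Uninformed machines

Appendix D proves the following version of Assouad's argument [16].

**Lemma 5.** *Let $W$ be any machine of size $N$, and let $M^\xi$ be the POVM it induces for $\mathcal E_\xi$. For uniformly random $\xi$,*

$$
\mathbb E_\xi\big(\|A_\xi\|_1-\operatorname{Tr}[A_\xi(M_1^\xi-M_2^\xi)]\big)\ge r/10 .\tag{29}
$$

The operators $R$ and $A$ have orthogonal supports, so the contribution of $R$ to (28) is nonnegative. Hence for every machine of size $N$ there is a $\xi$ with

$$
P^*_\xi-P(W;\mathcal E_\xi)\ge\frac{\delta r}{10Ld}\ge\frac\delta{90}.\tag{30}
$$

#### 3) Informed machines

An agent who knows $\xi$ receives copies of $U\rho_yU^\dagger$ with $U$ unknown. By O'Donnell and Wright [17], $t$ copies of a state in dimension $d'$ yield an estimate whose mean squared Hilbert–Schmidt error is at most $4d'/t$.

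The agent obtains such estimates $\hat\rho_y$, chooses $\hat U$ minimizing $\sum_y\|\hat\rho_y-\hat U\rho_y\hat U^\dagger\|_2^2$, and measures $\hat UM^*\hat U^\dagger$. Put $V=U^\dagger\hat U$. The triangle inequality gives

$$
\eta^2:=\sum_y\|[V,\rho_y]\|_2^2\le4\sum_y\|\hat\rho_y-U\rho_yU^\dagger\|_2^2,\qquad\text{so}\quad\mathbb E\,\eta^2\le Cd/n .
$$

Let $V_0=I_0VI_0$. All templates commute with $I_0$, so considering $\rho_1+\rho_2$ gives $\|[V_0,Q]\|_2\le Cd\eta$. We also have $\|[V_0,R]\|_2\le Cd\eta$. For $L=3$ this follows from $\rho_3$. For $L=2$, considering $\rho_1-\rho_2$ gives

$$
\|[V_0,R]\|_2\le Cd\eta+4\delta\|[V_0,A]\|_2,
$$

and for small $\delta$ the last term is absorbed by means of (26). Lemma 4 now implies $\|[V_0,\Sigma]\|_2\le Cd\eta$.

For $L=3$, the eigenvalue $3/4$ of $\rho_3$ is at distance at least $1/2$ from the others. The blocks of $V$ between $\mathcal H_0$ and $|f\rangle$ therefore have Hilbert–Schmidt norm at most $2\eta$. For $M=VM^*V^\dagger$ it follows that $e(M)$ and $|\operatorname{Tr}[ZM_3]|$ are at most $C\eta^2$.

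Let $\tilde\Sigma=\Sigma$ for $L=2$ and $\tilde\Sigma=\Sigma+|f\rangle\langle f|$ for $L=3$. In both cases $\|[V,\tilde\Sigma]\|_2\le Cd\eta$. Moreover $M_1-M_2=V\tilde\Sigma V^\dagger-M_3$, with $M_3=0$ for $L=2$. Since $\tilde\Sigma$ is a Hermitian unitary that commutes with $Z$,

$$
\|Z\|_1-\operatorname{Tr}[ZV\tilde\Sigma V^\dagger]=\tfrac12\operatorname{Tr}\big[|Z|(\tilde\Sigma-V\tilde\Sigma V^\dagger)^2\big]\le C\|Z\|d^2\eta^2 .
$$

Inserting these bounds into (28) and averaging, we obtain

$$
P^*_\xi-P^{(n)}(\mathcal E_\xi)\le\begin{cases}Cr^2/n,&L=2,\\ C(\delta r^2+r)/n,&L=3.\end{cases}\tag{31}
$$

#### 4) Choice of the dimension

Fix a small absolute constant $c_0$, and then take $c$ small in terms of $c_0$. Let $r$ be an even integer in $[x/2,x]$, where

$$
x=c_0\sqrt n\quad(L=3),\qquad x=c_0\,n/\sqrt N\quad(L=2).
$$

The condition $n\le N\le cn^2$ ensures that such an $r\ge2$ exists, and that $\delta\le c_0/40$.

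For $L=3$, the bound (31) is at most $C(c_0^2+40\sqrt c\,)\delta$. For $L=2$ it is at most $40Cc_0\delta$. In both cases we can make it smaller than $\delta/180$. By (30), every machine of size $N$ then falls short of $P^{(n)}(\mathcal E_\xi)$ by at least $\delta/180$ for some $\xi$. Since $\delta\ge x/(80\sqrt N)$, this proves Theorem 2. ∎

### D. Known spectra and commuting templates

In this subsection there are two equiprobable templates. We use a general bound on the value of classical side information. It combines the chain-rule argument familiar from classical prediction [18] with the recovery theorem of Fawzi and Renner [19].

**Lemma 6.** *Let $\theta$ be a random variable with finitely many values. Given $\theta$, let the templates be drawn from a prior that is invariant under common unitaries. Let $\chi$ be the mutual information, in nats, between $\theta$ and a training set of size $N$. For any machines $W^\theta$ of size $n<N$, there is a frame-free machine of size $N$, not depending on $\theta$, whose average success probability is smaller by at most $\sqrt{2\chi/(N-n)}$.*

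*Proof.* Let $T_j$ consist of $j$ copies of each template. The increments $I(\theta:T_{j+1})-I(\theta:T_j)$, for $n/2\le j<N/2$, sum to at most $\chi$. One of them is therefore at most $\iota=2\chi/(N-n)$.

A test system $X$ with label $Y$ can be produced from the additional pair of copies by tossing a coin. For this value of $j$, data processing gives

$$
I(\theta:Y|XT_j)\le I(\theta:XY|T_j)\le\iota .
$$

The theorem of [19] provides a channel from $XT_j$ to $\theta XT_j$ that reconstructs the state of $Y\theta XT_j$ from that of $YXT_j$ with root fidelity at least $e^{-\iota/2}$. The trace distance is then at most $\sqrt\iota$. Apply this channel, read the reconstructed value of $\theta$, and run $W^\theta$. Since the prior is invariant, the resulting machine can be made frame-free. ∎

*Proof of Theorem 3.* By the minimax theorem and the compactness of the set of machines, it suffices to attain (9) on average when the scenario $\theta$ has an arbitrary finitely supported distribution. In both families the state of the training set, given $\theta$, is a mixture of finitely many states that do not depend on $\theta$. Thus $\chi$ is at most the logarithm of their number. Put $j=N/2$.

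In case (a) these states are products of normalized isotypic projectors, labelled by two partitions of $j$. There are at most $e^{\pi\sqrt{2j/3}}$ partitions of $j$, so $\chi\le4\sqrt N$.

In case (b), expand $\Omega$ in a common eigenbasis and average each basis string over common unitaries and over permutations within each class. The result depends only on the *profile* of the string. This is the multiset of the nonzero pairs that record how often each symbol occurs in the two classes. For every $t>0$, the number of profiles is at most

$$
e^{2jt}\prod_{l\ge1}(1-e^{-tl})^{-(l+1)}\le\exp\big(2jt+2\zeta(3)/t^2\big).
$$

Taking $t=j^{-1/3}$ gives $\chi\le4N^{2/3}$.

In both cases Lemma 6 yields (9). ∎

Lemma 6 also removes the parameter $n$ from the machine of Theorem 1. *For two equiprobable templates and $N$ divisible by $4$, a single frame-free machine of size $N$ satisfies*

$$
P(W;\mathcal E)\ge F_{\mathcal E}(n)-38\sqrt{n/N}\qquad\text{for all }\mathcal E\text{ and all }n\ge1 .
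$$

Again it suffices to treat a finitely supported distribution of pairs $(\mathcal E,n)$. Embed the ensembles in one space and rotate them by a Haar-random unitary. Let $\theta\ge0$ be the least integer with $4^\theta\ge n$. The machine of size $N/2$ with parameter $4^\theta$ loses at most $17\cdot2^\theta/\sqrt N$. Comparing the law of $\theta$ with the distribution $2^{-\theta-1}$ gives

$$
\chi\le H(\theta)\le\mathbb E(\theta+1)\le(\mathbb E\,2^\theta)^2 .
$$

Lemma 6 therefore adds at most $2\,\mathbb E\,2^\theta/\sqrt N$. Since $2^\theta\le2\sqrt n$, the claim follows.

## IV. Conclusions

The compatibility of optimal machines found in [1] for qubits has a precise counterpart for all ensembles. One machine, built from permutations of the systems, matches to accuracy $\varepsilon$ every machine that lacks only the reference frame, using $O(\varepsilon^{-2})$ times as many training systems. This overhead is optimal. Up to the same rescaling, the learning curve of any ensemble is given by the single-copy program (5). For two templates the overhead disappears if the states commute or if only their spectra are known. What has value is knowledge of the relative position of noncommuting states.

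Two questions remain open. For exactly two equiprobable templates, our bounds place the regret between $c\,n/N$ and $12\sqrt{n/N}$, and we have not determined the exponent. Also, the machine (17) is specified by a convex program of very large size, and we do not know whether its guarantee can be achieved by a circuit of polynomial size.

## Appendix

### A. Derivation of Eqs. (18) and (19)

Let $h=5q+1$. If $h>N$ then $z=\mathbb 1$ and $\beta=0$. Otherwise, for a set $S$ of $h$ training systems, let $\mathcal A_S$ be the projector that antisymmetrizes them.

The sum $\sum_S\mathcal A_S$ is positive and central in $\mathbb C[S_N]$. An irreducible representation with at least $h$ rows contains a vector fixed by some $\mathcal A_S$, so the sum acts there as a scalar that is at least $1$. Hence $\mathbb 1-z\le\sum_S\mathcal A_S$.

In a product of pure states, the expectation of $\mathcal A_S$ is a Gram determinant divided by $h!$, and so is at most $1/h!$. By linearity the same bound holds for $\Omega$. Therefore

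$$
\beta\le\binom Nh\frac1{h!}\le\Big(\frac{e^2N}{h^2}\Big)^h\le\Big(\frac{e^2}{25}\Big)^{5\sqrt N}\le e^{-6\sqrt N}.
$$

This is the usual first-moment bound for long monotone subsequences, in operator form.

The second part extends the reduction from $SU(d)$ to $SU(2)$ used in [1] for pure states. Write $\mathcal H=\operatorname{ran}\Pi\oplus\mathcal K$, and let $e_1,e_2,\dots$ be an orthonormal basis of $\mathcal K$. Let $\mathcal H_D$ be spanned by $\operatorname{ran}\Pi$ and the first $D-\operatorname{rank}\Pi\ge5q$ of these vectors.

Let $U(\mathcal K)$ act as the identity on $\operatorname{ran}\Pi$. Decompose

$$
\mathcal H^{\otimes N}=\bigoplus_\nu\mathcal V_\nu\otimes\mathcal M_\nu
$$

into its irreducible representations $\mathcal V_\nu$ and multiplicity spaces $\mathcal M_\nu$. The projector $z$ and the operators $O$ of the lemma commute with $U(\mathcal K)$, so they act only on the spaces $\mathcal M_\nu$. By Schur–Weyl duality and the branching rule, $z$ vanishes on $\mathcal M_\nu$ unless $\nu$ has at most $5q$ rows.

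Let $|w_\nu\rangle$ be a unit highest-weight vector of $\mathcal V_\nu$. Let $\omega_\nu$ be the partial trace over $\mathcal V_\nu$ of the $\nu$-th diagonal block of $z\Omega z$. Define

$$
\tilde\Omega=\bigoplus_\nu|w_\nu\rangle\langle w_\nu|\otimes\omega_\nu .
$$

This operator is positive, equals $z\tilde\Omega z$, and satisfies (19). In a vector of weight $\nu$, exactly $\nu_i$ systems occupy $e_i$. For the diagrams that occur, $\nu_i=0$ when $i>5q$. Hence $\tilde\Omega$ is supported on $\mathcal H_D^{\otimes N}$, a subspace that all the operators $O$ preserve. ∎

### B. Derivation of Eq. (20)

Let $T=N\bar\rho$ and $B=(D+T)^{-1}\Delta$, both acting on system $0$. Put

$$
g=\operatorname{Tr}[\Delta(D+T)^{-1}\Delta]=\operatorname{Tr}[B^\dagger(D+T)B]\ \ge\ D\operatorname{Tr}[B^\dagger B].
$$

We use the seminorm $\|X\|_\Omega^2=\operatorname{Tr}[(\mathbb 1\otimes\Omega)X^\dagger X]$ and the decomposition

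$$
\Delta=(D+J)B-(J-T)B .
$$

Averaging over the training systems sends $J$ to $T$. It sends $(J-T)^2$ to $\sum_a(\mathbb 1-\rho_{y(a)}^2)\le N$, because the cross terms vanish as in Sec. III-B. Moreover

$$
(D+J)G(D+J)=z(D+J)\le D+J+N(\mathbb 1-z),\qquad G\le\mathbb 1/q .
$$

It follows that

$$
\|G^{1/2}(D+J)B\|_\Omega^2\le\Big(1+\frac{N\beta}D\Big)g,\qquad\|G^{1/2}(J-T)B\|_\Omega^2\le\frac N{qD}\,g\le\frac g6 .
$$

By (18), $N\beta/D<10^{-3}$. The triangle inequality gives

$$
\|G^{1/2}\Delta\|_\Omega^2\le\big(\sqrt{1.001}+1/\sqrt6\big)^2g\le2g .\qquad∎
$$

### C. Derivation of Eq. (26)

Hastings [20] proved the following for independent Haar-random unitaries $U_1,U_2$ on $\mathbb C^r$. The second largest eigenvalue, in modulus, of the channel

$$
X\mapsto\tfrac14\sum_{i=1,2}(U_iXU_i^\dagger+U_i^\dagger XU_i)
$$

tends in probability to $\sqrt3/2$ as $r\to\infty$. Hence for all large $r$ there are unitaries such that

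$$
\Big\|X-\frac{\operatorname{Tr}X}r\mathbb 1\Big\|_2\le C\big(\|[X,U_1]\|_2+\|[X,U_2]\|_2\big)\quad\text{for all }X.\tag{32}
$$

For the finitely many remaining $r$, take the clock and shift matrices, whose commutant is trivial, and increase $C$.

Write $U_2=S_1+iS_2$ with $S_1,S_2$ Hermitian, and set

$$
Q=\frac14\begin{pmatrix}S_1&\mathbb 1&U_1\\ \mathbb 1&S_2&\mathbb 1\\ U_1^\dagger&\mathbb 1&-S_1-S_2\end{pmatrix}.
$$

This operator is Hermitian and traceless, and $\|Q\|\le1$.

Let $\epsilon=\|[V,R]\|_2+\|[V,Q]\|_2$, and let $V'=\operatorname{diag}(V_1,V_2,V_3)$ be the block-diagonal part of $V$. Distinct eigenvalues of $R$ differ by at least $1$. Hence $\|V-V'\|_2\le\epsilon$, and so $\|[V',Q]\|_2\le3\epsilon$.

The blocks $(1,2)$ and $(2,3)$ of $[V',Q]$ show that $V_1,V_2,V_3$ agree up to $C\epsilon$ in Hilbert–Schmidt norm. The blocks $(1,3)$, $(1,1)$ and $(2,2)$ then show that $V_1$ commutes with $U_1$, $S_1$ and $S_2$ up to $C\epsilon$. By (32), $\|V-\alpha I_0\|_2\le C\epsilon$ for some scalar $\alpha$. This implies (26). ∎

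### D. Derivation of Eq. (29)

We have $\operatorname{Tr}\hat A^2=r$ and $\mathbb E\operatorname{Tr}\hat A^4=2(2k^3-k^2)/k^2\le2r$. Hölder's inequality gives $\|\hat A\|_1\ge(\operatorname{Tr}\hat A^2)^{3/2}(\operatorname{Tr}\hat A^4)^{-1/2}$, so $\mathbb E\|\hat A\|_1\ge r/\sqrt2$ by Jensen's inequality. Also $\|\hat A-A\|_1\le r/4$, because $|x|-1\le x^2/4$.

Since $1/\sqrt2-2\cdot\frac14-\frac1{10}>\frac1{10}$, it remains to prove

$$
\mathbb E_\xi\operatorname{Tr}[\hat A_\xi(M^\xi_1-M^\xi_2)]\le r/10 .\tag{33}
$$

Write $\hat A_\xi=k^{-1/2}\sum_{ij}\xi_{ij}E_{ij}$. The $E_{ij}$ are Hermitian, mutually orthogonal, and satisfy $\operatorname{Tr}E_{ij}^2=2$. Put $O_{ij}=\operatorname{Tr}_0[E_{ij}^{(0)}(W_1-W_2)]$. Completing the $E_{ij}/\sqrt2$ to an orthonormal Hermitian basis gives

$$
\sum_{ij}O_{ij}^2\le2\operatorname{Tr}_0[(W_1-W_2)^2]\le2(d+1)\le4d .\tag{34}
$$

Let $\xi'$ differ from $\xi$ only in the entry $(i,j)$, so that $\|\hat A_\xi-\hat A_{\xi'}\|_2^2=8/k$. A Lipschitz function of a Hermitian matrix is Lipschitz in Hilbert–Schmidt norm, with the same constant. Apply this to the clipping, and then to the square root on $[1/(2d),\infty)$. For each template we get

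$$
\big\|\sqrt{\rho_y(\xi)}-\sqrt{\rho_y(\xi')}\big\|_2^2\le\frac d2\cdot\frac{\delta^2}{d^2}\cdot\frac8k=\frac{4\delta^2}{kd}.
$$

The quantity $\|\sqrt\rho-\sqrt{\rho'}\|_2^2=2-2\operatorname{Tr}[\sqrt\rho\sqrt{\rho'}]$ is subadditive under tensor products. Therefore

$$
\big\|\sqrt{\Omega_\xi}-\sqrt{\Omega_{\xi'}}\big\|_2\le\tau:=2\delta\sqrt{N/(kd)} .
$$

By the Cauchy–Schwarz inequality,

$$
|\operatorname{Tr}[(\Omega_\xi-\Omega_{\xi'})O_{ij}]|\le\tau\Big(\sqrt{\operatorname{Tr}[\Omega_\xi O_{ij}^2]}+\sqrt{\operatorname{Tr}[\Omega_{\xi'}O_{ij}^2]}\Big).
$$

Pairing $\xi$ with $\xi'$ gives

$$
\mathbb E\big(\xi_{ij}\operatorname{Tr}[\Omega_\xi O_{ij}]\big)\le\tau\,\mathbb E\sqrt{\operatorname{Tr}[\Omega_\xi O_{ij}^2]} .
$$

Sum over the $k^2$ entries and use (34). The left side of (33) is then at most

$$
k^{-1/2}\,\tau\,k\sqrt{4d}=4\delta\sqrt N=r/10 .\qquad∎
$$
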